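\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{opt}}

\title{Ex Post Efficient and SD-Envy-Free Lotteries Need Not Exist\\ with Three Agents and Three Types of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{multi-type resource allocation problem (MTRA)}, each of $n$ agents receives one item of each of $p$ types and ranks the bundles by a strict linear order. With indivisible items, the known conflict between efficiency and envy-freeness in the sense of stochastic dominance (sd) relies on improvements that no lottery can implement. We ask whether the conflict survives when only feasible improvements count.

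We prove that it does, even for ex post efficiency. For all $n\ge3$ and $p\ge3$ there is a profile at which no lottery over Pareto efficient assignments is sd-envy-free. At this profile every such lottery has envy ratio at least $(1+\sqrt{17})/4>1.28$, and every sd-envy-free lottery selects a Pareto dominated assignment with probability at least $1/5$. Thus the theorem of Cole and Tao on efficient and envy-free lotteries does not extend from cardinal envy-freeness to sd-envy-freeness. For two agents the conflict disappears: some sd-envy-free lottery is sd-efficient among all lotteries.

For unrestricted $n$ and $p$, we also show that the best envy ratio that can be guaranteed together with sd-efficiency among lotteries is exactly $2$.
\end{abstract}

\section{Introduction}

This paper studies fair lotteries for the \emph{multi-type resource allocation problem} (MTRA) \cite{MX16} with indivisible items. There are $n$ agents and $p$ types, with $n$ items of each type. Every agent needs a \emph{bundle} made of one item per type, such as a topic, a room and a time slot, and she reports a ranking of the bundles.

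For one type, the \emph{probabilistic serial} (PS) mechanism of Bogomolnaia and Moulin \cite{BM01} produces a lottery that is sd-efficient and sd-envy-free. The second property says that no agent envies another in expectation, whichever utility function underlies her ranking. For several types, Wang et al.\ \cite{Wang20} and Guo et al.\ \cite{Guo20} extend PS to divisible items. Guo et al.\ also extend it to indivisible items under lexicographic preferences. For unrestricted preferences they prove that a mechanism whose outputs are lotteries cannot be both sd-efficient and sd-envy-free.

In that impossibility theorem, a lottery is called inefficient as soon as some \emph{fractional} assignment dominates it. When $p\ge2$, the dominating assignment need not be realizable by any lottery.

\begin{example}\label{eg:two}
The proof in \cite{Guo20} uses two agents, two types $F$ and $B$, and the following profile.
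\begin{center}
\begin{tabular}{|c|c|}\hline
Agent & Preferences\\\hline
1 & $1_F1_B\succ 1_F2_B\succ 2_F2_B\succ 2_F1_B$\\
2 & $1_F2_B\succ 2_F1_B\succ 1_F1_B\succ 2_F2_B$\\\hline
\end{tabular}
\end{center}
Toss a fair coin to decide who gets $1_F2_B$ and who gets $2_F1_B$. This is sd-envy-free. With divisible items, agent 1 would gain by regrouping her shares into $1_F1_B$ and $2_F2_B$. But no lottery dominates the coin toss. Agent 2 would have to get one of her two best bundles with certainty, and her best one with probability at least $1/2$. Any larger probability hurts agent 1, who then gets her worst bundle.
\end{example}

For indivisible items, then, nothing is wasted in this example. The basic question remains:

\begin{center}
\emph{Can indivisible items of several types always be allocated by a lottery that is sd-envy-free and leaves no feasible improvement unused?}
\end{center}

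There is reason to expect so. Cole and Tao \cite{CT21} prove that, for arbitrary cardinal utilities, an efficient and envy-free lottery exists whenever the feasible assignments are closed under exchanging bundles. This closure holds in every MTRA.

\paragraph{Our Contributions.}
The answer is no, even if we ask only that each realized assignment be Pareto efficient (\textbf{Theorem~\ref{thm:imp}}). The result holds for every $n\ge3$ and $p\ge3$, with strict preferences. It is also quantitative. The \emph{envy ratio} of a lottery is the largest factor by which an agent can prefer another agent's allocation to her own, over all nonnegative utilities consistent with her ranking. At our profile, ex post efficiency forces a ratio above $1.28$, and sd-envy-freeness forces a dominated outcome with probability at least $1/5$.

Three agents are necessary. For all $n$ and $p$, some lottery is sd-efficient among lotteries and gives every agent an allocation that weakly dominates the average allocation. For $n=2$ this is sd-envy-freeness (\textbf{Theorem~\ref{thm:two}}).

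Finally, we determine how much envy is forced by sd-efficiency among lotteries. The leximin lottery has ratio at most $2$, and for every $c<2$ there is an MTRA with strict preferences in which every such efficient lottery has ratio above $c$ (\textbf{Theorem~\ref{thm:ratio}}). The numbers of agents and types in these instances grow as $c\to2$. We do not determine the best ratio under ex post efficiency alone; it lies between $(1+\sqrt{17})/4$ and $2$.

\paragraph{Related Work and Discussions.}
The closest result is the impossibility theorem of Guo et al.\ \cite{Guo20}. Theorem~\ref{thm:imp} uses a much weaker efficiency requirement, at the cost of a third agent and a third type. Kawase, Sumita and Yokoi \cite{KSY23} show that sd-efficiency and sd-envy-freeness can conflict for three agents with a common partition matroid constraint. Their agents rank items, their dominance relation compares expected numbers of items, and their theorem concerns ex ante efficiency. Random assignment of bundles is also studied by Chatterji and Liu \cite{CL20}, and by Nguyen, Peivandi and Vohra \cite{NPV16}, who allow supply to be exceeded slightly.

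The theorem of Cole and Tao has been studied computationally \cite{CHR23} and extended to compact feasible sets \cite{Vak26}. Our proof of Theorem~\ref{thm:two} adapts their fixed point over positive welfare weights. Becker, Brandt and Rammohan \cite{BBR26} also combine such a fixed point with a limit.

The leximin rule is not new. It coincides with PS for one type \cite{Bog15}, and it underlies the rules of Aziz and Stursberg \cite{AS14} and Aziz and Brandl \cite{AB22} for general feasible sets. Multiplicative ex ante envy is studied by Feldman et al.\ \cite{FMNP23} for subadditive valuations and by Connor et al.\ \cite{Con26} for random serial dictatorship. The last step of our lower bound uses the classical coupling that maximizes a tail of a sum \cite{Rus82}.

\paragraph{Structure of the paper.}
Section~\ref{sec:pre} gives the model. Section~\ref{sec:imp} proves the impossibility theorem, Section~\ref{sec:two} treats two agents, and Section~\ref{sec:ratio} determines the optimal ratio. Section~\ref{sec:con} lists open questions. The proofs of two technical claims are in the appendix.

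\section{Preliminaries}\label{sec:pre}

An MTRA has a set $N$ of $n$ agents and disjoint sets $D_1,\dots,D_p$ of $n$ items each. The set of bundles is $\mathcal D=D_1\times\dots\times D_p$. Two bundles are \emph{disjoint} if they differ in every coordinate. A \emph{profile} gives each agent $j$ a strict linear order $\succ_j$ on $\mathcal D$. Her \emph{upper contour sets} are the sets $U_j(\vx)=\{\vy:\vy\succeq_j\vx\}$.

An \emph{assignment} gives the agents $n$ pairwise disjoint bundles. It is \emph{Pareto efficient} if no other assignment is weakly better for every agent. A \emph{lottery} $P$ is a probability distribution over assignments. Agent $j$'s \emph{allocation} $P_j$ is the distribution of her bundle, and $P_j(U)$ is the probability that this bundle lies in $U$. Lotteries correspond to the decomposable fractional assignments of \cite{Guo20}.

\subsection{Desirable Properties}

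\begin{definition}[stochastic dominance]
A distribution $q$ on $\mathcal D$ \emph{weakly dominates} $q'$ for agent $j$ if $q(U)\ge q'(U)$ for all her upper contour sets $U$.
\end{definition}

\begin{definition}[efficiency]
A lottery $P$ is \emph{ex post efficient} if every assignment in its support is Pareto efficient. It is \emph{lottery-efficient}, or sd-efficient among lotteries, if there is no lottery $Q$ such that $Q_j$ weakly dominates $P_j$ for every agent $j$ and $Q_j\ne P_j$ for some $j$.
\end{definition}

The sd-efficiency of \cite{Guo20} implies lottery-efficiency, which implies ex post efficiency.

\begin{definition}[envy ratio]
For $c\ge1$, a lottery $P$ is \emph{$c$-sd-envy-free} if
\[
P_k(U)\le c\,P_j(U)\quad\text{for all agents $j,k$ and all upper contour sets $U$ of $j$.}
\]
Its \emph{envy ratio} is the least such $c$, or $\infty$ if there is none. It is \emph{sd-envy-free} if the ratio is $1$.
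\end{definition}

The nonnegative utilities that are weakly increasing in $\succ_j$ are exactly the nonnegative combinations of the indicators of $j$'s upper contour sets. So this definition agrees with the one in the introduction.

\section{Ex Post Efficiency and Fairness with Three or More Agents}\label{sec:imp}

If the $n$ bundles are fixed in advance, PS assigns them without envy. Our instance has three ways of packing the items into useful bundles. For each packing, every envy-free lottery uses an assignment that is Pareto dominated by an assignment from the next packing. A counting argument shows that mixing the packings does not help.

\begin{theorem}\label{thm:imp}
For every $n\ge3$ and $p\ge3$, there is a profile of strict linear orders at which no lottery is both ex post efficient and sd-envy-free. More precisely, at this profile
\begin{enumerate}
\item[(1)] every ex post efficient lottery has envy ratio at least $(1+\sqrt{17})/4$;
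\item[(2)] every sd-envy-free lottery selects a Pareto dominated assignment with probability at least $1/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
First let $n=p=3$. Label the agents, and the items of each type, by the integers modulo $3$. Define nine \emph{named} bundles
\[
\vx_i=(0,i,i),\qquad \vy_i=(1,i+1,i+2),\qquad \vz_i=(2,i+2,i+1).
\]
The three bundles of \emph{packing} $i$, namely $\vx_i,\vy_i,\vz_i$, are pairwise disjoint. Named bundles from different packings always intersect. Indeed, two with the same letter share their first item. For two different letters, the offsets in the second and third coordinates differ by $1$ and $2$ in some order, so a nonzero difference of indices cancels one of them.

Agent $j$ has the preference
\[
\underbrace{\vx_j\succ\vx_{j+1}\succ\vy_j\succ\vz_j\succ\vx_{j-1}}_{V_j}
\succ\vy_{j-1}\succ\vz_{j-1}\succ\vy_{j+1}\succ\vz_{j+1},
\]
followed by the unnamed bundles in any order. Her upper contour set $V_j$ contains all of packing $j$. From each other packing $i$ it contains only $\vx_i$.

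\medskip\noindent\textbf{Efficient assignments.}
The named bundles in any assignment belong to one packing. If some agents hold unnamed bundles, we can give them the unused bundles of that packing, which is a Pareto improvement. So a Pareto efficient assignment distributes some packing $i$.

It cannot give $\vx_i$ to agent $i+1$, because all three agents would gain from the following change.
\begin{center}
\begin{tabular}{|c|ccc|}\hline
Agent & $i$ & $i+1$ & $i+2$\\\hline
Before & $\vy_i$ or $\vz_i$ & $\vx_i$ & $\vz_i$ or $\vy_i$\\
After & $\vx_{i+1}$ & $\vy_{i+1}$ & $\vz_{i+1}$\\\hline
\end{tabular}
\end{center}
Written with each agent's own index $j$, the three comparisons are $\vx_{j+1}\succ\vy_j,\vz_j$, then $\vy_j\succ\vx_{j-1}$, and finally $\vz_{j-1}\succ\vy_{j+1},\vz_{j+1}$. Hence $\vx_i$ goes to agent $i$ or to agent $i-1$.

\medskip\noindent\textbf{Envy.}
For any assignment, count the agents $j\in\{0,1,2\}$ in four ways:
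\begin{align*}
S&=\#\{j: j\text{ holds a bundle in }V_j\}, & S'&=\#\{j: j+1\text{ holds a bundle in }V_j\},\\
B&=\#\{j: j\text{ holds }\vx_j\}, & B'&=\#\{j: j-1\text{ holds }\vx_j\}.
\end{align*}
Both $V_j$ and $\{\vx_j\}$ are upper contour sets of $j$. So every $c$-sd-envy-free lottery satisfies
\begin{equation}\label{eq:count}
\E S'\le c\,\E S\qquad\text{and}\qquad \E B'\le c\,\E B.
\end{equation}
On Pareto efficient assignments the counts are as follows, with the counted agents in parentheses.
\begin{center}
\begin{tabular}{|c|llll|}\hline
Holder of $\vx_i$ & $S$ & $S'$ & $B$ & $B'$\\\hline
$i$ & $1\ (i)$ & $2\ (i,\,i-1)$ & $1\ (i)$ & $0$\\
$i-1$ & $2\ (i,\,i-1)$ & $2\ (i,\,i+1)$ & $0$ & $1\ (i)$\\\hline
\end{tabular}
\end{center}

(1) Let an ex post efficient lottery use the second row with probability $e$. Then \eqref{eq:count} reads $2\le c(1+e)$ and $e\le c(1-e)$. The second inequality gives $e\le c/(1+c)$. Substituting in the first gives $2c^2-c-2\ge0$, so $c\ge(1+\sqrt{17})/4$.

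(2) Let $Z=2(S'-S)+(B'-B)$. By the table, $Z=1$ on every Pareto efficient assignment. In any assignment the named bundles come from one packing, so $S\le2$ and $B\le1$, and $B=1$ implies $S=1$. Thus $Z\ge-4$ always. An sd-envy-free lottery has $\E Z\le0$ by \eqref{eq:count}. If it selects a dominated assignment with probability $q$, then $(1-q)-4q\le0$, so $q\ge1/5$.

\medskip\noindent\textbf{Larger instances.}
For $p>3$, let the further coordinates of each named bundle repeat its first coordinate. For $n>3$, add agents and items $k=3,\dots,n-1$, and let agent $k$ rank $(k,\dots,k)$ first. Agents $0,1,2$ still rank all unnamed bundles last. From any assignment, we can keep the named bundles held by agents $0,1,2$, complete their packing among these three agents, and give every other agent her best bundle. Nobody loses, so every Pareto efficient assignment has this form. The rest of the proof is unchanged.
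\end{proof}

\begin{remark}
The conflict also arises for three agents with monotone valuations over nine goods, with no types and no constraints. Use the nine items above. Let an agent value the named bundles at $9,8,\dots,1$ in her order, and value a set of goods as the best named bundle it contains, or at $0$ if it contains none. The Pareto efficient allocations are the same as before. So no lottery over them makes each agent's value for her own bundle stochastically dominate her value for every other agent's bundle. By \cite{CT21}, this can always be achieved for expected values.
\end{remark}

\section{MTRAs with Two Agents}\label{sec:two}

In the proof of Theorem~\ref{thm:imp}, agent $j$ compares herself with $j+1$ at one upper contour set and with $j-1$ at another. If she compares herself with the average agent at every set, there is no conflict.

\begin{theorem}\label{thm:two}
Every MTRA has a lottery-efficient lottery $P$ such that $P_j$ weakly dominates $\frac1n\sum_kP_k$ for every agent $j$. In particular, for $n=2$ and any $p$, a lottery-efficient and sd-envy-free lottery always exists.
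\end{theorem}

\begin{proof}
Let $I=N\times\mathcal D$. For a lottery $P$ and weights $w\in\mathbb R^I_{>0}$, put
\[
W_w(P)=\sum_{(j,\vx)\in I}w_{j,\vx}P_j(U_j(\vx)),\qquad
z_{j,\vx}(P)=P_j(U_j(\vx))-\frac1n\sum_kP_k(U_j(\vx)).
\]
Every maximizer $P$ of $W_w$ is lottery-efficient. Let $\bar P$ be obtained from $P$ by permuting the realized bundles uniformly at random. Then $w\cdot z(P)=W_w(P)-W_w(\bar P)\ge0$.

For $0<\varepsilon<1/|I|$, let $\Omega_\varepsilon$ be the set of weight vectors with sum $1$ and all entries at least $\varepsilon$. Kakutani's theorem applies to
\[
(P,w)\ \mapsto\ \arg\max_QW_w(Q)\ \times\ \arg\min_{w'\in\Omega_\varepsilon}w'\cdot z(P).
\]
At a fixed point $(P^\varepsilon,w^\varepsilon)$, we have $w'\cdot z(P^\varepsilon)\ge w^\varepsilon\cdot z(P^\varepsilon)\ge0$ for all $w'\in\Omega_\varepsilon$.

Let $\varepsilon\to0$ along a sequence on which $P^\varepsilon$ has constant support and converges to a lottery $P$. Then $w'\cdot z(P)\ge0$ for all positive $w'$, so $z(P)\ge0$. For any $\varepsilon$ in the sequence, the support of $P$ lies in that of $P^\varepsilon$. Hence $P$ also maximizes the linear function $W_{w^\varepsilon}$ and is lottery-efficient. For $n=2$, the inequality $z(P)\ge0$ is sd-envy-freeness.
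\end{proof}

\section{The Optimal Envy Ratio under Lottery-Efficiency}\label{sec:ratio}

\begin{theorem}\label{thm:ratio}
Every MTRA has a lottery-efficient lottery with envy ratio at most $2$. For every $c<2$, there are $n$, $p$ and a profile of strict linear orders at which every lottery-efficient lottery has envy ratio greater than $c$.
\end{theorem}

\subsection{The Leximin Lottery}

Sort the numbers $P_j(U_j(\vx))$, for $j\in N$ and $\vx\in\mathcal D$, in increasing order. A \emph{leximin lottery} maximizes this list lexicographically among all lotteries. One exists by compactness, and it is clearly lottery-efficient.

\begin{proposition}\label{prop:lex}
Every leximin lottery is $2$-sd-envy-free.
\end{proposition}

\begin{proof}
Fix $j\ne k$ and an upper contour set $U$ of $j$, and let $t=P_j(U)$. Let $\mathcal E$ be the event that $k$'s bundle is in $U$ and $j$'s is not. It suffices to show $\Pr[\mathcal E]\le t$.

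Suppose not. Among the assignments in $\mathcal E$ with positive probability, take one in which $k$'s bundle $\vy$ is worst for $k$. Then $P_k(U_k(\vy))\ge\Pr[\mathcal E]>t$. Move a small probability from this assignment to the one in which $j$ and $k$ exchange bundles. The entry $P_j(U)=t$ increases. The only entries that decrease belong to upper contour sets of $k$ that contain $\vy$, and these stay above $t$. This is a leximin improvement, a contradiction.
\end{proof}

\subsection{The Lower Bound Instance}

In our instance, an efficient assignment gives each agent a \emph{level}, subject to a budget. An agent's level determines her \emph{surplus}, which she enjoys in any bundle of the assignment, and her \emph{price}, which anyone enjoys in her bundle. The budget grants a small discount when linked agents have levels that make one value the other's bundle highly. An efficient lottery must collect nearly all discounts available for its marginals, and this controls how the levels are correlated. With a ratio below $2$, each agent in a tree then has a child who is worse off by a fixed factor. A separate ladder of agents prevents anyone from being too badly off.

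\paragraph{Agents and constants.}
Fix $c\in(1,2)$, and make the following choices in order.
\begin{itemize}
\item Let $\theta=(2+c)/4$, so that $c/2<\theta<1$, and let $K=8\cdot6^{10}$.
\item Choose an integer $h\ge12$ such that, with $H=1024h$,
\begin{equation}\label{eq:H}
x>5\quad\text{and}\quad\frac{cx+1}{2(x-5)}\le\theta\qquad\text{for all }x\ge\frac H{2K}.
\end{equation}
\item Choose an integer $\Delta$ with $\theta^\Delta<1/(2K)$. A \emph{team} consists of eleven \emph{ladder agents}, numbered $0,\dots,10$, and a complete rooted tree of \emph{tree agents} of depth $\Delta$. Each non-leaf has $H-1$ children, numbered $1,\dots,H-1$. Let $m\ge H$ be the size of a team.
\item The products $\gamma_g=\prod_{r=0}^{g-1}c/(2-3^{-r})$ tend to $0$. Choose $g\ge1$, put $L=4\cdot3^gH$, and then choose an integer $T$, so that
\begin{equation}\label{eq:const}
2H^2m\gamma_g+\frac{H(m+2)L^2}{T}\le\frac1{KH}.
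\end{equation}
\end{itemize}
There are $T$ teams, so $n=mT$. Put $\tau=1/(2n)$, $C=4hn$ and $G=\lfloor C/(L-1)\rfloor$. Note that $G+2\le n$.

\paragraph{Levels.}
A level vector $d$ gives each agent $j$ a level $d_j\in\{0,\tau,2\tau,\dots,L\}$. Write $x^+=\max\{x,0\}$ and $y_r=2^rh+6$. The surplus and price of $j$ are
\[
(s_j,\pi_j)=
\begin{cases}
\big((\lfloor d_j/2\rfloor-1)^+,\ (\lfloor d_j/2\rfloor-1)^+\big)&\text{for a tree agent},\\
\big((\lfloor d_j\rfloor-2)^+,\ 0\big)&\text{for ladder agent $r$, if }d_j<y_r,\\
\big(0,\ \lfloor d_j\rfloor-2\big)&\text{for ladder agent $r$, if }d_j\ge y_r.
\end{cases}
\]
In all cases $s_j+\pi_j\le(d_j-2)^+$. In the first and third cases, $\pi_j\ge d_j/2-2$.

\paragraph{Links and cost.}
A tree agent $j$ has a \emph{link} to her $t$-th child $k$, which is \emph{on} if $s_j+\pi_k\ge t$. Ladder agents $r-1$ and $r$ of a team have a link, which is on if their levels are at least $y_{r-1}$ and $y_{r-1}-2$, respectively.

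The links form a forest of maximum degree at most $H$. Raising a level never turns a link off, and links do not distinguish between levels below $2$. A link that is on has an end at level at least $2$. Define
\[
\cost(d)=\sum_jd_j-\#\{j:d_j=L\}-\frac1H\,\#\{\text{links that are on and have both ends below }L\}.
\]
The two deductions involving any one agent total at most $1$. Call agent $j$ \emph{high} if $d_j\ge L-\tau$. We use three facts.
\begin{enumerate}
\item[(C1)] $\sum_j(d_j-1)^+\le\cost(d)\le\sum_jd_j$. For the first inequality, charge each counted link to an end at level at least $2$.
\item[(C2)] Replacing $d_j$ by $e$ adds at most $e-d_j+1$ to the cost. It adds at most $e-d_j$ if $e\ge d_j$ or $d_j<2$. In these two cases no link is turned off, and if $j$ reaches $L$, her new deduction covers the links that are no longer counted.
\item[(C3)] If $\cost(d)\le C$, at most $G$ agents are high. This follows from (C1), since $(G+1)(L-1-\tau)\ge C+1-n\tau>C$.
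\end{enumerate}

\paragraph{States and bundles.}
A \emph{state} $\sigma$ is a level vector of cost at most $C$, together with distinct \emph{slots} from $\{1,\dots,G\}$ for the agents at level $L$. It contains one \emph{symbol} $b_j(\sigma)$ for each agent $j$. If $d_j=L$ and $j$ has slot $r$, the symbol is $(j,r)$, and it may be shared with other states. Otherwise the symbol is $(j,\sigma)$, which belongs to this state only.

\begin{claim}\label{cl:embed}
For some $p$, the symbols can be identified with distinct bundles so that a set of symbols is pairwise disjoint if and only if it is contained in a state.
\end{claim}

The proof is in Appendix~\ref{app:embed}. Each state is now an assignment, in which agent $j$ receives $b_j(\sigma)$.

\paragraph{Preferences.}
Agent $j$ gives the bundles of a state $\sigma$ the values
\[
v_j(b_j(\sigma))=d_j,\qquad v_j(b_k(\sigma))=\min\{s_j+\pi_k,\ L/4\}\quad(k\ne j).
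\]
This is consistent on shared symbols, because $d_k=L$ implies $\pi_k\ge L/4$. Bundles that are not symbols have value $-1$. She ranks bundles by value. Among bundles of equal value she puts her own symbols first, and the remaining ties are broken arbitrarily. The result is a strict linear order.

\subsection{Properties of Efficient Lotteries}

\begin{claim}\label{cl:po}
Every Pareto efficient assignment is a state with $\sum_jd_j\ge C-1$.
\end{claim}

\begin{proof}
By Claim~\ref{cl:embed}, the symbols in the assignment lie in some state $\sigma$, with levels $d$. Agents who do not hold a symbol would gain by taking the unused symbols of $\sigma$. So the assignment permutes the bundles of $\sigma$.

Let $Q$ be the set of agents who do not hold their own symbol, and suppose $Q\ne\emptyset$. For $j\in Q$, let $e_j$ be her value for the bundle she holds; it is an integer in $[0,L/4]$. Let $q$ be the number of agents in $Q$ with $d_j\ge2$. Then
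\[
\sum_{j\in Q}e_j\le\sum_{j\in Q}(s_j+\pi_j)\le\sum_{j\in Q}(d_j-2)^+\le\sum_{j\in Q}d_j-2q.
\]
If $q=0$, every $e_j$ is $0$, and $\sigma$ itself is a Pareto improvement.

If $q\ge1$, replace $d_j$ by $e_j$ for all $j\in Q$. By (C2), the cost falls by at least $1$. Now add $\tau$ to the level of every agent outside $Q$ who is below $L$, which costs at most $1/2$. Agents who stay at $L$ keep their slots, and those who reach $L$ take free slots, using (C3). In the new state, every agent keeps her bundle, gets one of higher value, or gets her own symbol in place of another agent's symbol of equal value. This is a Pareto improvement.

Hence $Q=\emptyset$. If $\sum_jd_j<C-1$, adding $\tau$ to all levels below $L$ is again a Pareto improvement.
\end{proof}

From now on, suppose that $P$ is lottery-efficient and $c$-sd-envy-free. By Claim~\ref{cl:po}, it is a distribution over states. In every state $\sum_jd_j\le C+n\le5hn$, by (C1). Define
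\[
F_j(y)=\Pr[d_j\ge y],\qquad \mu(y)=\max_k\Pr[\pi_k\ge y],\qquad \mu_0=\mu(h+6),\qquad a=\max_j\Pr[j\text{ is high}].
\]
For $0<y\le L/4$, the bundles of value at least $y$ form an upper contour set. Therefore
\begin{align}
\Pr[s_j+\pi_k\ge y]&\le c\,F_j(y)\quad\text{for all }j\ne k,\label{eq:fair}\\
\mu(y)&\le2F_j(y)\quad\text{for all }j.\label{eq:price}
\end{align}
The second inequality follows from the first and from $\pi_j\le d_j$.

\begin{claim}\label{cl:mass}
$\mu_0\ge1/L$ and $a\le2\gamma_g\mu_0$.
\end{claim}

\begin{proof}
We have $\pi_j\ge d_j/2-2$, except for ladder agents $r$ at levels below $y_r$. In each team, the levels of those agents sum to at most $\sum_ry_r\le4H\le4m$. So in every state of the support, Claim~\ref{cl:po} gives
\[
\sum_j\pi_j\ge(C-1)/2-4n\ge(2h-5)n.
\]
Prices are at most $L$. Hence at least $(h-11)n/L\ge n/L$ agents have price at least $h+6$, and $\mu_0\ge1/L$.

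Let $O$ be the set of tree agents, so $|O|\ge n/2$, and let $\bar F$ be the average of $F_j$ over $O$. Fix $y=3^rH$ with $0\le r<g$. In a given state, let $z$ be the number of tree agents at level at least $3y$. Then $z\le5hn/(3y)\le3^{-r}|O|$. Each of these agents has surplus and price at least $y$. So the number of ordered pairs of distinct tree agents $j,k$ with $s_j+\pi_k\ge y$ is at least
\[
z(2|O|-z-1)\ge z(|O|-1)(2-3^{-r}).
\]
Summing \eqref{eq:fair} over all ordered pairs of distinct tree agents gives $(2-3^{-r})\bar F(3y)\le c\bar F(y)$. Thus $\bar F(L/4)\le\gamma_g\bar F(H)$.

A tree agent at level at least $H$ has price at least $h+6$, so $\bar F(H)\le\mu_0$. A high agent has price at least $L/4$. By \eqref{eq:price}, $a\le\mu(L/4)\le2\bar F(L/4)\le2\gamma_g\mu_0$.
\end{proof}

For a link $\ell$, let $\opt_\ell$ be the largest probability that $\ell$ is on, over all couplings of the level distributions of its two ends under $P$. Put $\xi=\mu_0/(KH)$.

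\begin{claim}\label{cl:align}
In some team, every link $\ell$ satisfies $\Pr[\ell\text{ is on}]\ge\opt_\ell-\xi$.
\end{claim}

If the claim failed, we could recouple the levels, collect more discounts, and spend the savings on raising every level below $L$ by $\tau$. The full proof is in Appendix~\ref{app:align}. This is the only step that needs more than ex post efficiency.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The upper bound is Proposition~\ref{prop:lex}. For the lower bound, we derive a contradiction inside the team given by Claim~\ref{cl:align}.

\medskip\noindent\textbf{The ladder.}
Let $q_r$ be the probability that ladder agent $r$ has level at least $y_r$. By \eqref{eq:price}, $q_0\ge\mu_0/2$.

Let $r\ge1$ and $y=y_{r-1}$. With probability $q_{r-1}$, agent $r-1$ has level at least $y$, and hence price at least $y-2$. By \eqref{eq:price}, agent $r$ has level at least $y-2$ with probability at least $q_{r-1}/2$. So their link has $\opt_\ell\ge q_{r-1}/2$.

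When this link is on, either agent $r$ has level at least $y_r$, or her surplus is at least $y-4$. In the second case, her surplus plus the price of agent $r-1$ is at least $2y-6=y_r$. By \eqref{eq:fair},
\[
q_{r-1}/2-\xi\le q_r+cq_r\le3q_r.
\]
Iterating gives $q_{10}\ge\mu_0/(2\cdot6^{10})-\xi\ge2\mu_0/K$. Since $y_{10}-2\ge H$, inequality \eqref{eq:price} yields
\begin{equation}\label{eq:floor}
F_j(H)\ge\mu_0/K\qquad\text{for every agent }j.
\end{equation}

\medskip\noindent\textbf{The tree.}
For a tree agent $j$, define
\[
\psi_j=\min_{t\in\{1,\dots,H-1\}}\frac{F_j(t)}{H-t}.
\]
Some agent has expected level at most $5h$. By Markov's inequality and \eqref{eq:price}, $\mu(200h)\le1/20$. A tree agent at level at least $H/2$ has price at least $200h$, so $F_j(H/2)\le\min\{\mu_0,1/20\}$. Together with \eqref{eq:floor}, this gives
\begin{equation}\label{eq:psi}
\xi=\frac{\mu_0}{KH}\le\psi_j\le\min\Big\{\frac{2\mu_0}H,\ \frac1{10H}\Big\}.
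\end{equation}

Let $j$ be a non-leaf, let $t$ attain the minimum in $\psi_j$, and let $k$ be her $t$-th child. We show that $\psi_k\le\theta\psi_j$. Put $x=H-t$. Since $\mu_0/K\le F_j(t)=\psi_jx\le2\mu_0x/H$, we have $x\ge H/(2K)$.

Let $\kappa=\min\{\psi_j,\psi_k\}$. For $i\in\{j,k\}$ and $u\in(0,1)$, let $\lambda_i(u)$ be the largest level $y$ with $F_i(y)\ge u$. If $u$ is uniform, $\lambda_i(u)$ has the distribution of $d_i$. The definition of $\psi_i$ gives
\[
\lambda_i(u)\ge\lfloor H-u/\kappa\rfloor\ge H-1-u/\kappa,
\]
where the first inequality is trivial if the floor is not positive.

Let $M=2\kappa(x-5)$. By \eqref{eq:H} and \eqref{eq:psi}, $0<M<1$. Couple $\lambda_j(u)$ with $\lambda_k(M-u)$ for $u<M$, and with $\lambda_k(u)$ otherwise. For $u<M$, the two levels sum to at least $2H-2-M/\kappa=2t+8$. Then $s_j+\pi_k\ge t$, and the link is on. Hence $\opt_\ell\ge M$. By Claim~\ref{cl:align}, \eqref{eq:fair} and \eqref{eq:psi},
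\[
2\kappa(x-5)\le cF_j(t)+\xi\le\psi_j(cx+1).
\]
By \eqref{eq:H}, $\kappa\le\theta\psi_j<\psi_j$. So $\psi_k=\kappa\le\theta\psi_j$.

Starting at the root and repeating this step, we reach a leaf $k$ with $\psi_k\le\theta^\Delta\cdot2\mu_0/H<\mu_0/(KH)$. This contradicts \eqref{eq:psi}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

We have examined efficiency and sd-envy-freeness for indivisible items when only feasible improvements count. They are always compatible for one type \cite{BM01} and for two agents. With at least three agents and three types they can conflict, even ex post. Over all MTRAs, lottery-efficiency costs a factor of exactly $2$ in envy, and the leximin lottery attains this guarantee.

Three questions remain. The first is whether an ex post efficient and sd-envy-free lottery always exists for $p=2$ and $n\ge3$. The second is the exact envy ratio under ex post efficiency. The third is whether existence extends from lexicographic preferences \cite{Guo20} to all separable or additive preferences; the preferences in Theorem~\ref{thm:imp} have strong complementarities.

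\appendix
\section{Appendix}

\subsection{Proof of Claim~\ref{cl:embed}}\label{app:embed}

For each pair of symbols $b,b'$ that lie in no common state, create two types, each with items $1,\dots,n$. In the first, give both $b$ and $b'$ item $G+1$. In the second, give them items $G+1$ and $G+2$, respectively. In both types, give every other symbol of the form $(j,r)$ item $r$.

A state contains at most one of $b,b'$, and its slots are distinct. So in each of these types, the symbols of a state that have been treated so far have distinct items. Its remaining symbols belong to no other state. Give them the remaining items bijectively.

Now the symbols of each state are pairwise disjoint bundles. Two symbols in no common state are distinct bundles that intersect.

Consider a pairwise disjoint set of symbols. Any two of them lie in a common state. If the set contains a symbol $(j,\sigma)$, it is therefore contained in $\sigma$. Otherwise it consists of symbols $(j,r)$ with distinct agents and distinct slots. Give these agents level $L$ and all others level $0$. The cost is at most $G(L-1)\le C$, so this is a state containing the set. \qed

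\subsection{Proof of Claim~\ref{cl:align}}\label{app:align}

Let $a_j=\Pr[j\text{ is high}]$. By Claim~\ref{cl:mass} and \eqref{eq:const}, $a_j\le a\le1/2$. Let
\[
\delta=\sum_\ell\big(\opt_\ell-\Pr[\ell\text{ is on}]\big),
\]
a sum of nonnegative terms. We build a new random level vector from two independent parts.

\medskip\noindent\textbf{High agents.}
In each state, extend the slot assignment to all high agents, using (C3). This gives a random matching between agents and slots. Among all random matchings with the same edge probabilities, choose one, $J$, that minimizes the expected squared size.

Any two matchings in its support differ in size by at most $1$. Otherwise their symmetric difference contains a path component with one more edge from the larger matching. Switching this path in both matchings, on equal small probabilities, preserves the edge probabilities and lowers the objective. Hence $|J|\le\sum_ja_j+1$ always.

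\medskip\noindent\textbf{Other agents.}
Let $\nu_j$ be the distribution of $d_j$ given that $j$ is not high. For a link $\ell=\{j,k\}$, take a coupling that attains $\opt_\ell$, and resample each high coordinate from $\nu_j$ or $\nu_k$, respectively. This couples $\nu_j$ and $\nu_k$ so that $\ell$ is on with probability at least $\opt_\ell-2a$. The links form a forest, so each team has a joint distribution of levels that realizes all these couplings at once.

Couple the teams into a random vector $f$ that minimizes $\E[\cost(f)^2]$. The cost is a sum over teams, and each team contributes between $0$ and $mL$. Suppose that two vectors in the support differ in cost by more than $mL$. Some team costs more in the more expensive vector. Exchanging that team's levels between the two vectors, on equal small probabilities, lowers the objective. Hence, always,
\[
\cost(f)\le\E\cost(f)+mL\le\sum_j\E f_j-\frac1H\sum_\ell(\opt_\ell-2a)+mL.
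\]

\medskip\noindent\textbf{The improvement.}
Draw $J$ and $f$ independently. An agent matched in $J$ gets level $e_j=L$ and her slot in $J$. Every other agent gets $e_j=f_j+\tau$, which is below $L$. By (C2), $\cost(e)\le\cost(f)+n\tau+L|J|$. We also have
\[
\E f_j\le\E[d_j\mathbf 1_{j\text{ not high}}]+2a\,\E d_j,\qquad
La_j\le\E[d_j\mathbf 1_{j\text{ high}}]+\tau,
\]
and
\[
C\ge\E\cost(d)\ge\sum_j\E d_j-na-\frac1H\sum_\ell\Pr[\ell\text{ is on}].
\]
There are fewer than $n$ links, and $\sum_j\E d_j\le5hn$. Combining these bounds shows that, always,
\[
\cost(e)\le C-\frac\delta H+(10h+2)na+(m+1)L+1\le C-\frac\delta H+Hna+(m+2)L.
\]

Suppose that $\delta\ge H^2na+H(m+2)L$. Then $e$ with its slots is always a state, so we have defined a lottery. By independence, agent $j$'s new allocation arises from her old one as follows. A bundle of level $L$ is kept, with the same slot. A bundle of level $y<L$ is replaced by one of her own bundles of level $y+\tau$, which she strictly prefers however ties were broken. Since $G<n$, the second case occurs for some agent. This contradicts the lottery-efficiency of $P$.

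So $\delta<H^2na+H(m+2)L$. Some team contributes at most $\delta/T$ to $\delta$. By Claim~\ref{cl:mass} and \eqref{eq:const},
\[
\frac\delta T\le H^2ma+\frac{H(m+2)L}T\le\mu_0\Big(2H^2m\gamma_g+\frac{H(m+2)L^2}T\Big)\le\xi.
\]
Every link of this team satisfies the claim. \qed

\end{document}
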